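# A SHARP UNIQUENESS CRITERION FOR FIXED-TIME SECOND-ORDER DYNAMICS AT THE SLIDING-MODE EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fixed-time second-order dynamics of Nguyen, Eberhard, Yu, and Li, the momentum tracks the gradient through a term $e/\|e\|^p$ with $0<p<1$. We study the endpoint $p=1$ for strongly convex objectives with Lipschitz gradient. Under gain conditions of the same kind, fixed-time convergence persists, but uniqueness can fail. Suppose that the dimension is at least two and that the gain is large enough to allow sliding. For a modulus of continuity $\rho$ with concave square, we prove that solutions are unique for all such objectives whose Hessian has modulus $\rho$ if and only if
$$\int_0^{1/2}\frac{dr}{\rho(r)\sqrt{r\log(1/r)}}=+\infty .$$
The counterexamples are $C^2$-small perturbations of quadratic functions.

**Keywords.** Fixed-time convergence; Forward uniqueness; Modulus of continuity; Second-order dynamics; Unit vector control.

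## 1. Introduction

Normalizing a vector field is a basic way to make it reach an equilibrium in finite time. Cortés [2] applied this idea to the gradient flow. Garg and Panagou [5] obtained gradient flows that are fixed-time stable in the sense of [10], meaning that one settling time serves all initial states. Normalization destroys Lipschitz continuity, so uniqueness of trajectories needs a separate proof.

For second-order dynamics, Budhraja et al. [1] let the momentum track the gradient and normalized the tracking error. Nguyen, Eberhard, Yu, and Li [9] introduced time-varying coefficients and made well-posedness a central question. In the first of their two dynamics, the momentum $u$ is driven by $e/\|e\|^p$, where $e=\nabla f(x)-\alpha(t)u$. Under conditions on the gains, their Theorem 3.1 asserts uniqueness and fixed-time convergence when $0<p<1$ and $f$ is twice differentiable and strongly convex with Lipschitz gradient. The recent finite-time inertial flows in [12, 16] also have continuous vector fields.

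The excluded value $p=1$ gives the unit vector control of sliding mode theory [11, 14]. The momentum can then follow the gradient exactly by sliding along $\{e=0\}$. The standard tool for uniqueness in this setting is a one-sided Lipschitz estimate [4, §10]. In the coordinates $(x,e)$, it applies when $\nabla^2f$ is Lipschitz, and its Osgood refinement applies when $\nabla^2 f$ has a modulus $\rho$ with $\int_0dr/\rho(r)=+\infty$. Neither version reaches any Hölder exponent below one.

This paper determines the regularity that is needed. We consider moduli with concave square, and strongly convex objectives with Lipschitz gradient under the gain assumption (H) of Section 3. We prove that solutions at $p=1$ are unique if
$$\int_0^{1/2}\frac{dr}{\rho(r)\sqrt{r\log(1/r)}}=+\infty. \tag{1.1}$$
In dimension at least two, (1.1) is also necessary for uniqueness on the whole class, provided that the gain allows sliding. Thus a $1/2$-Hölder Hessian suffices, as does the modulus $\sqrt{r\log(1/r)}$, while $\sqrt r\log^{\sigma}(1/r)$ does not suffice for any $\sigma>1/2$. In particular, [9, Theorem 3.1] cannot be extended to $p=1$ under its assumptions on $f$.

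Our positive result combines Young's dyadic argument [15] with a variation estimate for an adjoint equation. Our counterexample uses the signed area swept by two oscillations, an effect familiar from rough differential equations [3]. The closest result we know is due to Gassiat [6]. He found a sharp modulus condition for uniqueness in a particular reflected equation, where Lévy's modulus is also critical. In that work the roughness is in an external driving signal. Here trajectories are Lipschitz, and the roughness is in the tangent spaces of a fixed sliding manifold.

Section 2 proves uniqueness for a general class of tracking systems. Section 3 applies it to the optimization dynamics, and Section 4 constructs the counterexamples.

## 2. Uniqueness of Solutions for Tracking Systems

For $(x,v)$ in an open subset of $\mathbb R^{d'}\times\mathbb R^d$, consider
$$\dot x=F(t,x,v),\qquad \dot v\in R(t,x,v)+a(t)\Phi_p(G(x)-v). \tag{2.1}$$
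Here $0<p\le1$ and $\Phi_p(e)=e/\|e\|^p$ for $e\ne0$. We set $\Phi_p(0)=0$ if $p<1$, while $\Phi_1(0)$ is the closed unit ball. We assume that $F,R$ are continuous and locally Lipschitz in $(x,v)$, that $G$ is locally Lipschitz, and that $a$ is continuous and positive. Solutions are absolutely continuous and satisfy (2.1) almost everywhere. The letters $C,c$ denote positive constants that may change from line to line.

*Forward uniqueness* means that two solutions which agree at some time agree afterwards. It suffices to show that solutions $(x_i,v_i)$, $i=0,1$, which agree at time $0$ agree on some interval $[0,T]$. For such a pair, write
$$e_i=G(x_i)-v_i,\quad \xi=x_1-x_0,\quad \Delta=\|\xi\|+\|v_1-v_0\|,\quad X(t)=\int_0^t\Delta .$$
Then $\|\dot\xi\|\le C\Delta$ and $\|\xi\|\le CX$.

**Proposition 2.1.** *If $p<1$ or $d=1$, then (2.1) has forward uniqueness.*

*Proof.* There is $c>0$ such that
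$$\langle n_1-n_0,e_1-e_0\rangle\ge c\|n_1-n_0\|\|e_1-e_0\|\quad\text{for } n_i\in\Phi_p(e_i).$$
This property is known as $\delta$-monotonicity [8]. It is clear for $d=1$. For $p<1$, the symmetric matrix $D\Phi_p(e)$ has eigenvalues in $[(1-p)\|e\|^{-p},\|e\|^{-p}]$, and integration along a segment gives $c=1-p$.

Let $n_i$ be the selections in (2.1), and put $y=v_1-v_0$ and $w=G(x_1)-G(x_0)$. Since $e_1-e_0=w-y$,
$$\langle y,n_1-n_0\rangle\le\|n_1-n_0\|\big((1+c)\|w\|-c\|y\|\big).$$
For large $C$, it follows that $\frac d{dt}\|y\|\le C\Delta$ almost everywhere on $\{\|y\|>CX\}$. Hence $\|y\|\le CX$. Thus $\dot X\le CX$, and $X\equiv0$. □

We now turn to $p=1$. In this paper, a *modulus* is a continuous nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and has $\rho^2$ concave. Then $\rho$ is concave and $\rho(r)^2/r$ is nonincreasing. A map $h$ is *$\rho$-continuous* if $\|h(y)-h(y')\|\le C\rho(\|y-y'\|)$. On bounded sets, Lipschitz maps are $\rho$-continuous. Set
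$$\Lambda(r)=\frac{\rho(r^4)^2}{r^4}\log\frac1r,\qquad 0<r<\tfrac12 .$$
This function is nonincreasing, and the substitution $s=r^4$ shows that (1.1) is equivalent to
$$\int_0^{1/2}\frac{dr}{r\sqrt{\Lambda(r)}}=+\infty. \tag{2.2}$$

For a path $y$ and a compact interval $I$, let
$$\operatorname{Var}_m(y;I)=\sup\Big\{\sum_{j=1}^m\|y(s_j)-y(s_{j-1})\|:\ s_0\le\dots\le s_m\text{ in }I\Big\}.$$
Given a unit vector $n_*$, put $\pi(y)=y/\langle y,n_*\rangle$ and
$$\mathcal C=\{y:\langle y,n_*\rangle>0,\ \|\pi(y)-n_*\|\le1/2\}.$$
This is a convex cone in which any two vectors have positive inner product. The next lemma says that a direction which pursues a target varies little more than the target does, whatever the speed of pursuit.

**Lemma 2.1.** *Let $y,b:I\to\mathcal C$ satisfy $\dot y=h_1y+h_2b$, where $b$ and the scalar functions $h_1,h_2$ are continuous and $h_2$ never vanishes. Then*
$$\operatorname{Var}_m(\pi(y);I)\le1+\operatorname{Var}_m(\pi(b);I).$$

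*Proof.* Reversing time if necessary, assume $h_2>0$. We have
$$\frac d{dt}\pi(y)=h_2\frac{\langle b,n_*\rangle}{\langle y,n_*\rangle}\big(\pi(b)-\pi(y)\big).$$
After an increasing change of time, the scalar factor equals one and $I$ starts at $0$. Extend $\pi(b)$ to negative times by the constant $\pi(y(0))$, and call the extension $\tilde b$. Then
$$\pi(y(t))=\int_0^\infty\exp(-s)\,\tilde b(t-s)\,ds .$$
The jump of $\tilde b$ at $0$ has size at most one. The conclusion follows from the triangle inequality. □

**Lemma 2.2.** *Let $|I|\le1$ and $0<r<1/2$. Suppose that a $C^1$ path $z$ and a matrix path $B$ on $I$ satisfy, for all $m$ and all $s,s'\in I$,*
$$\|z\|\le1,\qquad \|\dot z\|\le K/r^2,\qquad \operatorname{Var}_m(z;I)\le K\big(1+m\rho(|I|/m)\big),$$
$$\|B\|\le K,\qquad \|B(s)-B(s')\|\le K\rho(|s-s'|).$$
*Then $\|\int_IB\dot z\|\le C(1+|I|\Lambda(r))$, where $C$ depends only on $K$ and $\rho$.*

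*Proof.* Let $S_j$ be the left Riemann–Stieltjes sum for $\int_IB\,dz$ on the uniform partition of mesh $h_j=2^{-j}|I|$. Then $\|S_0\|\le2K$ and
$$\|S_j-S_{j-1}\|\le K\rho(h_j)\operatorname{Var}_{2^j}(z;I)\le K^2\big(\rho(h_j)+|I|\rho(h_j)^2/h_j\big).$$
Let $J$ be the largest index with $h_J\ge r^4$, or $J=0$ if there is none. Put $W=\rho(r^4)^2/r^4\ge\rho(1)^2$. Since $\rho(h_j)^2\le Wh_j$ for $1\le j\le J$,
$$\|S_J\|\le C\big(1+\sqrt{|I|W}+J|I|W\big).$$
Moreover, $h_J<2r^4$ gives
$$\Big\|\int_IB\dot z-S_J\Big\|\le K^2\rho(2r^4)|I|/r^2\le C|I|W.$$
It remains to note that $J\le4\log_2(1/r)$. □

**Proposition 2.2.** *Let $p=1$, and let $\rho$ be a modulus satisfying (1.1). Suppose that $G$ is $C^1$ and that $DG,F,R$ are locally $\rho$-continuous. Then (2.1) has forward uniqueness.*

*Proof.* We may assume $e_0(0)=0$, since (2.1) is locally Lipschitz elsewhere. We have
$$\dot e_i\in b_i-a\Phi_1(e_i),\qquad b_i=DG(x_i)F(t,x_i,v_i)-R(t,x_i,v_i).$$
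Both paths $b_i$ are $\rho$-continuous and start at the same vector $b_*$.

*Case 1: $b_*=0$.* For a short time, $\frac12\frac d{dt}\|e_i\|^2\le(\|b_i\|-a)\|e_i\|\le0$. Hence $v_i=G(x_i)$, and both $x_i$ solve the Lipschitz equation $\dot x=F(t,x,G(x))$.

*Case 2: $b_*\ne0$.* Define $\mathcal C$ using $n_*=b_*/\|b_*\|$. Choose $T\le1$ such that $X(T)<1/2$ and $\|b_i-b_*\|\le\|b_*\|/4$ on $[0,T]$. For $\sigma\in[0,1]$, the path $b^\sigma=(1-\sigma)b_0+\sigma b_1$ lies in $\mathcal C$. By concavity of $\rho$,
$$\operatorname{Var}_m(\pi(b^\sigma);I)\le Cm\rho(|I|/m)\qquad(I\subset[0,T]). \tag{2.3}$$

Fix $t\le T$ with $r:=X(t)>0$. The constants below do not depend on $t$ or $\sigma$. Put $N(e)=\sqrt{\|e\|^2+r^4}$ and solve
$$\dot e^\sigma=b^\sigma-a\nabla N(e^\sigma),\qquad e^\sigma(0)=rn_* .$$
Convexity and $\|e\|\le N(e)\le\|e\|+r^2$ give $\langle\nabla N(e)-n,e-e'\rangle\ge-r^2$ for $n\in\Phi_1(e')$. Thus $\frac d{ds}\|e^i-e_i\|^2\le2ar^2$, and
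$$\|e^i(t)-e_i(t)\|\le CX(t),\qquad i=0,1. \tag{2.4}$$
Since $\nabla N(e)=e/N(e)$, variation of constants shows that $e^\sigma$ stays in $\mathcal C$.

The derivative $y=\partial_\sigma e^\sigma$ satisfies $y(0)=0$ and $\dot y=-Dy+b_1-b_0$, where
$$D=\frac a{N(e^\sigma)}\Big(\mathrm{Id}-\frac{e^\sigma(e^\sigma)^\top}{N(e^\sigma)^2}\Big),\qquad 0\preceq D\preceq Cr^{-2}\,\mathrm{Id}.$$
Take a unit vector $\zeta\in\mathcal C$, and solve the adjoint equation $\dot z=Dz$ on $[0,t]$ with $z(t)=\zeta$. Then $\|z\|$ is nondecreasing and at most one.

Going backward from $t$, as long as $\langle e^\sigma,z\rangle\ge0$, variation of constants writes $z$ as a positive multiple of $\zeta$ plus a nonnegative combination of values of $e^\sigma$. Hence $z\in\mathcal C$, which in turn forces $\langle e^\sigma,z\rangle>0$. By continuity, both properties hold on all of $[0,t]$.

Apply Lemma 2.1 to $(e^\sigma,b^\sigma)$ and then to $(z,e^\sigma)$. Since $z=\|z\|\pi(z)/\|\pi(z)\|$ and $\|\pi(z)\|\ge1$, estimate (2.3) yields
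$$\operatorname{Var}_m(z;I)\le3+Cm\rho(|I|/m)\qquad(I\subset[0,t]). \tag{2.5}$$

Let $B=\int_0^1DG(x_0+\tau\xi)^\top d\tau$. This path is $\rho$-continuous, and $B^\top\xi=G(x_1)-G(x_0)$. Therefore $b_1-b_0=\frac d{ds}(B^\top\xi)+O(\Delta)$. Integration by parts and Fubini's theorem give
$$\langle\zeta,y(t)\rangle=\int_0^t\langle z,b_1-b_0\rangle
=O(X(t))-\int_0^t\Big\langle\int_s^tB\dot z,\ \dot\xi(s)\Big\rangle ds .$$
Put $P(t)=\int_0^tX=\int_0^t(t-s)\Delta(s)\,ds$. By (2.5) and Lemma 2.2,
$$|\langle\zeta,y(t)\rangle|\le CX(t)+C\Lambda(X(t))P(t).$$
The unit vectors of $\mathcal C$ contain a basis, so $\|y(t)\|$ obeys the same bound. Integrate in $\sigma$, and use (2.4) and $\Delta\le\|e_1-e_0\|+CX$. We obtain a constant $C_1$ such that
$$\dot X\le C_1X+C_1\Lambda(X)P\quad\text{wherever }X>0. \tag{2.6}$$

Shrink $T$ so that $2T\exp(C_1T)\le1$. Suppose that $X(T)>0$, and work after the last zero of $X$. Set $\tilde X=\exp(-C_1t)X$ and $\Psi(r)=\int_0^rs\,ds/\Lambda(s)$. By (2.6), $\frac d{dt}\Psi(\tilde X)\le C_1P\dot P$. Since $P\le TX\le\tilde X/2$,
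$$\frac{3\tilde X^2}{8\Lambda(P)}\le\Psi(\tilde X)\le\frac{C_1}2P^2 .$$
Thus $\dot P\le CP\sqrt{\Lambda(P)}$. As $P$ starts from zero, this contradicts (2.2). □

## 3. Second-Order Fixed-Time Dynamics

We consider the first dynamics of [9], allowing $0<p\le1$:
$$\dot x=-\theta u,\qquad \dot u=\big(\lambda(t)\psi(t,\kappa\|e\|)-\ell(t)\big)e. \tag{3.1}$$
Here $g=\nabla f(x)$, $e=g-\alpha(t)u$, and
$$\theta=\gamma(t)\psi(t,S)+k(t),\qquad S=\max\{\|g\|,\kappa\|e\|\},\qquad \psi(t,s)=\frac{\beta_1(t)}{s^p}+\frac{\beta_2(t)}{s^q},$$
with $\psi(t,0)=0$, $q<0$, and $\kappa>0$. Throughout, the coefficients are $C^1$ on $[t_0,\infty)$ and $\alpha$ is $C^2$. We assume $\alpha,\beta_1,\beta_2,\gamma,\lambda>0$ and $k\ge0$.

The right-hand side is locally bounded, and it is continuous if $p<1$. We use Filippov solutions, which are classical when $p<1$. They exist locally, they can be continued while they stay bounded, and their uniform limits are solutions [4, §7].

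Put $v=\alpha u$ and $\hat\alpha=\dot\alpha/\alpha$. On $\{S>0\}$, the system becomes
$$\dot x=-\frac\theta\alpha v,\qquad \dot v\in a\Phi_p(e)+\vartheta e+\hat\alpha v,\qquad e=\nabla f(x)-v, \tag{3.2}$$
where $a=\alpha\lambda\beta_1\kappa^{-p}$ and $\vartheta=\alpha(\lambda\beta_2(\kappa\|e\|)^{-q}-\ell)$. If $\nabla f$ is locally Lipschitz, this has the form (2.1).

For $0<\mu\le L$, we use the following assumption, modeled on those of [9].

**(H)** We have $\dot\alpha\le0$ and $\kappa^2>L/\mu$. For some $\varepsilon_0>0$,
$$\alpha^2\big(\lambda\psi(t,s)-\ell\big)\ge(L+\varepsilon_0)\big(\gamma\psi(t,s)+k\big)\quad\text{for all }t\ge t_0,\ s>0.$$
Moreover, $\int_{t_0}^\infty\gamma\beta_1\alpha^{p/2-1}=\int_{t_0}^\infty\gamma\beta_2\alpha^{q/2-1}=+\infty$.

Convergence follows from the Lyapunov function of [1, 9]. We include the argument to cover $p=1$.

**Lemma 3.1.** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $x^*$. Let $0<p\le1$ and assume (H). Then every solution of (3.1) extends to $[t_0,\infty)$ and reaches $(x^*,0)$ within a time independent of the solution. No solution leaves $(x^*,0)$.*

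*Proof.* The map $\nabla f-\frac{L+\mu}2\mathrm{Id}$ is $\frac{L-\mu}2$-Lipschitz. Since $\dot x=-(\theta/\alpha)(g-e)$ and $\|g+e\|\|g-e\|\le\|g\|^2+\|e\|^2$, we get
$$\alpha\langle g+e,\dot g\rangle\le\theta(L\|e\|^2-\mu\|g\|^2)$$
almost everywhere on $\{S>0\}$. There, $V=\alpha(\|g\|^2+\|e\|^2)$ satisfies
$$\tfrac12\dot V\le\tfrac12\dot\alpha(\|v\|^2+2\|e\|^2)+\theta(L\|e\|^2-\mu\|g\|^2)-\alpha^2\big(\lambda\psi(t,\kappa\|e\|)-\ell\big)\|e\|^2 .$$
If $\|g\|\ge\kappa\|e\|$, this is at most $-(\mu-L/\kappa^2)\theta S^2$. Otherwise, it is at most $-\varepsilon_0\kappa^{-2}\theta S^2$. As $S^2$ is comparable to $V/\alpha$,
$$\dot V\le-c\gamma\beta_1(V/\alpha)^{1-p/2}-c\gamma\beta_2(V/\alpha)^{1-q/2}.$$
Hence $V$ is nonincreasing, which also gives boundedness on bounded intervals. Integrating the resulting inequality for $V^{q/2}$ shows that $V\le1$ after a fixed time. Integrating the one for $V^{p/2}$ shows that $V=0$ after a further fixed time. □

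Let $C^{2,\rho}$ denote the $C^2$ functions with locally $\rho$-continuous Hessian.

**Theorem 3.1** (Well-posedness and fixed-time convergence)**.** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, assume (H), and suppose that one of the following holds:*

1. *$p<1$ or $d=1$;*
2. *$p=1$ and $f\in C^{2,\rho}$ for a modulus satisfying (1.1).*

*Then (3.1) has exactly one solution on $[t_0,\infty)$ from each initial state, and it reaches $(x^*,0)$ in fixed time.*

*Proof.* Lemma 3.1 gives existence, convergence, and uniqueness from $(x^*,0)$. At all other states $S>0$, and Proposition 2.1 or 2.2 applies to (3.2). □

**Remark 3.1.** For $p<1$, uniqueness is derived in [9] from a local Lipschitz property, [9, Lemma 3.2]. That property fails for (3.1) on $\{e=0\}$ because of the term $e/\|e\|^p$. Proposition 2.1 supplies this step. The second dynamics of [9], which uses $\theta$ in both equations, is not affected.

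## 4. Examples of Non-Uniqueness

We now show that (1.1) cannot be weakened. We build a solution that slides with a control of norm exactly one, and we make the direction of this control oscillate. A second oscillation in the Hessian, a quarter period out of phase, pushes nearby solutions away. Many frequencies act at once, which accounts for the logarithm in (1.1).

**Lemma 4.1.** *Let $\rho$ be a modulus for which (1.1) fails. On some interval $[0,T]$ there are $\rho$-continuous functions $\varphi,\chi$ vanishing at $0$, and on $(0,T]$ there are functions $J_0$ and $\Gamma,E>0$, with the following properties. All five are locally Lipschitz on $(0,T]$ and, outside a null set, as $t\downarrow0$,*

1. *$\chi\dot\varphi=-\Gamma^2+\dot J_0+O(1)$, $J_0=O(1)$, and $\chi\varphi\dot\varphi=O(1)$;*
2. *$\Gamma\to\infty$ and $\dot\Gamma=o(\Gamma^2)$;*
3. *$E\to0$, $\dot E=O(\Gamma E)$, and $E|\dot\varphi|^3=O(1)$.*

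*Proof.* The sequence $s_j=2^{-j/2}/\rho(2^{-j})$, $j\ge1$, is nonincreasing. Splitting the integral in (1.1) dyadically gives $\sum s_j/\sqrt j<\infty$. Put $\sigma_j=j^{-1}\sum_{i\le j}s_i$. Then $\sigma_j\ge s_j$, the sequence $\sigma_j$ is nonincreasing, and $j\sigma_j$ is increasing. Exchanging sums gives $\sum\sigma_j/\sqrt j<\infty$.

Let $T_j=\sum_{i\ge j}\sigma_i/\sqrt i$, and let $N(t)$ be piecewise affine with $N(T_j)=j$. With $\eta(s)=\max\{1-|2s-5|,0\}$, define
$$c_i(t)=2^{-i/2}\sigma_i^{-1}\eta(i/N(t)),\qquad c_i(0)=0,$$
$$\varphi=-\sum_ic_i\sin(2^it),\quad \chi=\sum_ic_i\cos(2^it),\quad \Gamma^2=\frac12\sum_i2^ic_i^2,\quad E=2^{-5N}.$$

On $[T_{j+1},T_j]$, only the indices $2j\le i\le3j+3$ contribute, and they satisfy $\sigma_j/6\le\sigma_i\le\sigma_j$. On this interval,
$$|\dot N|=\frac{\sqrt j}{\sigma_j}\le Cj^{3/2},\qquad \Big|\frac d{dt}\eta(i/N)\Big|\le\frac{C|\dot N|}j .$$
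For large $j$, it follows that $\Gamma$ is comparable to $|\dot N|$ and that
$$|\dot\Gamma|\le\frac{C\Gamma^2}j,\qquad \sum_i(|c_i|+|\dot c_i|)\le Cj^{3/2}2^{-j},\qquad |\dot\varphi|\le Cj2^{3j/2}.$$
These bounds give (2), (3), and $\chi\varphi\dot\varphi=O(1)$. Next, write
$$\cos(2^it)\cos(2^lt)=\tfrac12\delta_{il}+\dot w_{il},\qquad |w_{il}|\le C2^{-\max\{i,l\}}.$$
The rest of (1) holds with $J_0=-\sum_{i,l}2^lc_ic_lw_{il}$.

Finally, the $i$th summands of $\varphi$ and $\chi$ are bounded by $\bar c_i=2^{-i/2}/\sigma_i$ and have Lipschitz constant at most $C2^i\bar c_i$. Consider an increment over a time $h\in(2^{-m-1},2^{-m}]$. By the monotonicity of $\sigma_i$ and $i\sigma_i$, its size is at most
$$Ch\sum_{i\le m}2^i\bar c_i+2\sum_{i>m}\bar c_i\le C\bar c_m\le C\rho(2^{-m})\le C\rho(h).\qquad\square$$

We also use the Whitney–Glaeser extension theorem [7], [13, Chapter VI]. Suppose that polynomials $P_x$ of degree at most two are given for $x$ in a compact set, and that
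$$\|D^j(P_x-P_y)(x)\|\le C\|x-y\|^{2-j}\rho(\|x-y\|),\qquad j=0,1,2.$$
Then some function in $C^{2,\rho}(\mathbb R^d)$ has Taylor polynomial $P_x$ at each such $x$.

**Theorem 4.1** (Non-uniqueness near a quadratic)**.** *Let $p=1$ and $d\ge2$, and let $\rho$ be a modulus for which (1.1) fails. Let $A$ be symmetric positive definite and not a multiple of the identity. Suppose that its smallest eigenvalue $\mu_A$ satisfies*
$$\kappa\gamma(t_0)\mu_A<\lambda(t_0)\alpha(t_0)^2. \tag{4.1}$$
*For every $\varepsilon>0$ there is $f\in C^{2,\rho}$ such that $\|\nabla^2f-A\|\le\varepsilon$ everywhere, $f(x)=\frac12\langle Ax,x\rangle$ outside a ball of radius $\varepsilon$, and (3.1) has two different solutions with the same state at $t_0$.*

*Proof.* Translate time so that $t_0=0$. Replacing $\rho$ by $\min\{\rho(r),r^{1/3}\}$, for which (1.1) still fails, we may assume $\rho(r)\le r^{1/3}$. We take the functions of Lemma 4.1 and shrink $T$ finitely many times.

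Set $\Theta(t,s)=(\gamma\psi(t,s)+k)/\alpha$. Where $\kappa\|e\|<\|g\|$, system (3.2) with $f\in C^2$ gives $\dot x=-\Theta(t,\|g\|)v$ and
$$\dot e\in b-a\Phi_1(e)-\vartheta e,\qquad b=-\big(\Theta(t,\|g\|)\nabla^2f(x)+\hat\alpha\,\mathrm{Id}\big)v. \tag{4.2}$$

*Step 1: The initial state.* For a unit vector $\hat g$ and $s>0$, consider
$$b_*=-s\big(\Theta(0,s)A+\hat\alpha(0)\,\mathrm{Id}\big)\hat g .$$
As $s\downarrow0$, its norm tends to $\gamma(0)\beta_1(0)\|A\hat g\|/\alpha(0)$. By (4.1), this limit is less than $a(0)$ when $\hat g$ is near a unit eigenvector for $\mu_A$. As $s\to\infty$, the norm tends to infinity uniformly in $\hat g$. Hence $\|b_*\|=a(0)$ for some $s=s(\hat g)$, and these values of $s$ are bounded.

The component of $b_*$ orthogonal to $\hat g$ is $-s\Theta(0,s)(A\hat g-\langle A\hat g,\hat g\rangle\hat g)$. It is small and nonzero if $\hat g$ is close to the eigenvector without being an eigenvector itself. Fix such a $\hat g$. The unit vector $n_*=b_*/a(0)$ is then neither parallel nor orthogonal to $\hat g$.

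Let $n_\perp$ be a unit vector orthogonal to $n_*$ in the plane of $n_*$ and $\hat g$, so that $\langle\hat g,n_*\rangle\langle\hat g,n_\perp\rangle\ne0$. Put $\bar g=s\hat g$, $\bar x=A^{-1}\bar g$, and $\Theta_0=\Theta(0,s)$. The initial state is $(x,v)=(\bar x,\bar g)$.

Let $c_*=\min\{\Theta_0,1\}/8$. By Lemma 4.1(3), we can fix $M>0$ such that
$$\dot E\le c_*M\Gamma E. \tag{4.3}$$

*Step 2: The objective and a sliding solution.* Put $U(s)=n_*\cos s+n_\perp\sin s$ and $n_0(t)=U(\varphi(t))$. Define
$$\dot g_0=an_0+\hat\alpha g_0,\qquad \dot x_0=\tau:=-\Theta(t,\|g_0\|)g_0,\qquad (x_0,g_0)(0)=(\bar x,\bar g).$$
For small $T$, the vector $\tau$ is $C^1$ and nonzero, and the curve $x_0$ is bi-Lipschitz. Let
$$\Pi(t)=-\frac{\mathrm{Id}-\tau\tau^\top/\|\tau\|^2}{\langle\hat g,n_*\rangle\langle\hat g,n_\perp\rangle}.$$
Then $\Pi\tau=0$ and $\langle\Pi(0)n_\perp,n_*\rangle=1$. With $h(t,s)=aU(s)+\hat\alpha g_0-A\tau$, define
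$$H_0(t,s)=A+\frac{h\tau^\top+\tau h^\top-\langle h,\tau\rangle\mathrm{Id}}{\|\tau\|^2},\qquad H(t)=H_0(t,\varphi(t))+M^2\chi(t)\Pi(t).$$
The map $H_0$ is $C^1$, and $h(0,0)=0$ by Step 1. Thus $H$ is symmetric and $\rho$-continuous, $H(0)=A$, and $H\tau=\dot g_0$.

Let $Q(x)=\frac12\langle Ax,x\rangle$ and $f_0(t)=Q(\bar x)+\int_0^t\langle g_0,\tau\rangle$. Let $P_s$ be the quadratic polynomial with value $f_0(s)$, gradient $g_0(s)$, and Hessian $H(s)$ at $x_0(s)$. Then
$$g_0(t)-\nabla P_s(x_0(t))=\int_s^t(H-H(s))\tau=O\big(|t-s|\rho(|t-s|)\big),$$
$$f_0(t)-P_s(x_0(t))=\int_s^t\langle g_0-\nabla P_s(x_0),\tau\rangle=O\big(|t-s|^2\rho(|t-s|)\big).$$
The extension theorem provides $\tilde f\in C^{2,\rho}$ with these Taylor polynomials.

The difference $\tilde f-Q$ vanishes at $\bar x$ together with its first two derivatives. Multiply it by a standard smooth cutoff that equals one near $\bar x$ and is supported in a ball of radius $r_0$. The Hessian of the product is $O(\rho(r_0))$. For small $r_0$, adding the product to $Q$ gives a function $f$ with the required bounds. After shrinking $T$,
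$$\nabla f(x_0)=g_0,\qquad \nabla^2f(x_0)=H\qquad\text{on }[0,T].$$
Hence $(x_0,g_0)$ solves (3.2), with $e\equiv0$ and selection $n_0\in\Phi_1(0)$.

Define the bounded function
$$J(t)=\int_0^{\varphi(t)}H_0(t,s)U'(s)\,ds+M^2J_0(t)\Pi(t)n_\perp .$$
Since $\dot n_0=\dot\varphi\,U'(\varphi)$ and $U'(\varphi)=n_\perp+O(|\varphi|)$, Lemma 4.1(1) gives
$$H\dot n_0=\dot J-M^2\Gamma^2\Pi n_\perp+O(1). \tag{4.4}$$

*Step 3: Nearby solutions are repelled.* Write $\xi=x-x_0(t)$ and $r=\|e\|$, and let
$$\mathcal O=\{(t,x,v):0<t\le T,\ r>0,\ r+\|\xi\|<3E(t)\}.$$
For small $T$, we have $\kappa\|e\|<\|g\|$ on $\mathcal O$, and the vector field is locally Lipschitz there. Given $0<s<T$ and $0<\delta<3E(s)$, consider the solution with
$$x(s)=x_0(s),\qquad v(s)=g_0(s)-\delta n_* . \tag{4.5}$$
The following estimates hold as long as it stays in $\mathcal O$. Their constants, and the choice of $T$, do not depend on $s$ or $\delta$.

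Let $\eta_0=1/(8\|\Pi(0)n_\perp\|)\le1/8$, and consider the convex cone
$$\mathcal K=\{z\ne0:\|z/\|z\|-n_*\|\le\eta_0\}.$$
For small $T$, continuity gives $b,n_0\in\mathcal K$ on $\mathcal O$. By (4.2), $\dot e=b-(a/r+\vartheta)e$ with $e(s)=\delta n_*$, so $e$ stays in $\mathcal K$.

Put $X(t)=\int_s^t\Theta r$, with $\Theta$ evaluated along the solution. Since $\dot\xi=\Theta e+O(\|\xi\|)$, Gronwall's inequality gives $\|\xi\|\le2X$ and $\|\xi-Xn_*\|\le(\eta_0+CT)X$. For small $T$, we conclude that
$$\langle\Pi n_\perp,\xi\rangle\ge X/2,\qquad \langle e,n_0\rangle\ge r/2. \tag{4.6}$$

Set $n=e/r$, $w=g-g_0$, and $y=g_0-v=e-w$. Then $\dot y=a(n_0-n)+O(r+X)$. Using $\langle n_0,\dot n_0\rangle=0$, we find that $Z=\langle y,n_0\rangle+\langle J,\xi\rangle$ satisfies
$$\dot Z=\frac a2\|n-n_0\|^2+r\langle n-n_0,\dot n_0\rangle-\langle w,\dot n_0\rangle+\langle\dot J,\xi\rangle+O(r+X).$$
By Lemma 4.1(3), both $r\dot\varphi^2$ and $\|\xi\|^{1/3}|\dot\varphi|$ are bounded on $\mathcal O$. The first two terms therefore sum to at least $-r^2\dot\varphi^2/(2a)\ge-Cr$. Also, $w=H\xi+O(\|\xi\|^{4/3})$, so $\langle w,\dot n_0\rangle=\langle\xi,H\dot n_0\rangle+O(X)$. Now (4.4) and (4.6) yield
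$$\dot Z\ge\tfrac12M^2\Gamma^2X-C(r+X).$$

Choose $K$ with $|Z-\langle e,n_0\rangle|\le KX$, and put $Y=Z-KX$. Then $Y\le r\le2Y+4KX$ and $Y(s)\ge\delta/2$. Since $\Gamma\to\infty$, for small $T$ we have
$$\dot Y\ge-CY+\tfrac14M^2\Gamma^2X,\qquad \dot X\ge\tfrac12\Theta_0Y.$$
In particular, $Y\ge\delta/4$ when $T$ is small. For $\Sigma=Y+M\Gamma X$, Lemma 4.1(2) gives, again for small $T$,
$$\dot\Sigma\ge\big(\tfrac12\Theta_0M\Gamma-C\big)Y+\big(\tfrac14M\Gamma+\dot\Gamma/\Gamma\big)M\Gamma X\ge c_*M\Gamma\Sigma .$$
We may also assume $M\Gamma\ge2K+1$. Together with (4.3), this proves that
$$\Sigma/E\text{ is nondecreasing},\qquad \delta/4\le r\le r+\|\xi\|\le2\Sigma. \tag{4.7}$$

*Step 4: A second solution.* Take $T$ so small that all solutions starting near $(\bar x,\bar g)$ at times in $[0,T]$ continue up to $T$ in a fixed compact set. They are then uniformly Lipschitz. Suppose that $(x_0,g_0)$ is the only solution on $[0,T]$ starting from $(\bar x,\bar g)$.

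Fix $s\in(0,T)$. Let $\mathcal D$ be the set of $\delta\in(0,3E(s))$ for which the solution (4.5) stays in $\mathcal O$ on $[s,T]$. This set is open by continuous dependence in $\mathcal O$.

It is also nonempty. As $\delta\downarrow0$, any continuations of the solutions (4.5) converge uniformly to $(x_0,g_0)$ on $[s,T]$, because a different limit point, joined to $(x_0,g_0)|_{[0,s]}$, would be a second solution. For small $\delta$, they therefore cannot reach $r+\|\xi\|=3E$. By (4.7), they cannot reach $r=0$ either.

Some $\delta\in\mathcal D$ has $\Sigma(T)\ge E(T)$. Otherwise, (4.7) would give $\delta/4\le r\le r+\|\xi\|\le2E$ on $[s,T]$ for every $\delta\in\mathcal D$. Passing to the limit would put $\sup\mathcal D$ in $\mathcal D$, contrary to openness.

Since $Y\le r$ and $X=\int_s^t\Theta r$, we have $\Sigma(T)\le C_T\max_{[s,T]}r$, with $C_T$ independent of $s$. For each $s$, we have thus found a solution in $\mathcal O$ with $\max r\ge E(T)/C_T$. Extend it by a constant to $[0,s]$ and let $s\downarrow0$. A subsequence converges uniformly to a solution that starts from $(\bar x,\bar g)$ and has $e\not\equiv0$. This contradicts the supposed uniqueness. □

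**Corollary 4.1** (Exact criterion)**.** *Let $p=1$, $d\ge2$, and $0<\mu<L$. Assume (H) and*
$$\kappa\gamma(t_0)\mu<\lambda(t_0)\alpha(t_0)^2. \tag{4.8}$$
*For a modulus $\rho$, the following are equivalent:*

1. *for every $\mu$-strongly convex $f\in C^{2,\rho}$ with $L$-Lipschitz gradient, (3.1) has a unique solution from every initial state;*
2. *condition (1.1) holds.*

*Proof.* Theorem 3.1 shows that (2) implies (1). If (1.1) fails, choose a nonscalar $A$ with spectrum in $(\mu,L)$ and with $\mu_A$ close enough to $\mu$ for (4.1) to hold. Then apply Theorem 4.1 with small $\varepsilon$. □

**Remark 4.1** (The gain condition)**.** Letting $s\downarrow0$ in (H) gives $\lambda\alpha^2>L\gamma$. Hence (4.8) is automatic when $\kappa\le L/\mu$.

Some condition of this kind is needed. Let $p=1$ in the setting of Lemma 3.1, and suppose that $\alpha$ is constant and $\lambda\alpha^2\le\kappa\gamma\mu$ for all $t$. Consider two solutions leaving a state with $e=0\ne g$ at time $0$. There $\mu\|\dot x\|>a$, so strong convexity gives $\|e_i(t)\|\ge ct$ for small $t$, and no sliding occurs. In the notation of Proposition 2.1,
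$$\langle y,n_1-n_0\rangle\le\|w\|\|n_1-n_0\|-ct\|n_1-n_0\|^2\le CX^2/t\le C\int_0^t\Delta^2.$$
Gronwall's inequality then gives uniqueness with no assumption on the Hessian.

**Example 4.1.** The assumptions of Corollary 4.1 hold for
$$d=2,\quad \mu=1,\quad L=4,\quad \kappa=3,\quad \lambda=5,\quad \alpha=\beta_1=\beta_2=\gamma=1,\quad k=\ell=0,\quad q=-1.$$
They also hold for the coefficients of the algorithm FDS1 in [9, Example 4.1] with $p$ replaced by $1$, provided that $t_0>0$ and $L/\mu\ge3$.

In both cases, uniqueness holds for all admissible objectives with $\nu$-Hölder Hessian exactly when $\nu\ge1/2$. For moduli equal to $\sqrt r\log^\sigma(1/r)$ near zero, with $\sigma\ge0$, it holds exactly when $\sigma\le1/2$.

## 5. Conclusion

For strongly convex objectives with Lipschitz gradient and under (H), the dynamics (3.1) converges in fixed time for every $0<p\le1$, and it is well-posed for $p<1$ without second derivatives. At $p=1$, in dimension at least two and under (4.8), even a continuous Hessian does not guarantee uniqueness. Among moduli with concave square, condition (1.1) describes exactly the regularity that does.
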